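# The best possible accuracy of Kendall's tau correlation matrix estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kendall's tau sample correlation matrix and its sine transform are standard robust estimators in high dimensions. Han and Liu [*Bernoulli* **23** (2017) 23–57] bounded their errors under the spectral norm, through the effective rank, and under the restricted spectral norm, through a sign sub-Gaussian condition. In this paper, we determine how far such bounds can be improved by any further assumption on the distribution. Under the spectral norm, we prove that whenever the sample size $n$ and the effective rank diverge, the error of the $d\times d$ Kendall's tau matrix is at least $\frac23(2\sqrt{d/n}+d/n)(1-o_P(1))$. Independent coordinates are therefore an asymptotically easiest case. We then show that a mixture of three nontransitive dice attains this bound, with its constant, at every diverging effective rank. Hence the effective rank does not determine the rate of convergence. Under the restricted spectral norm, we prove a finite sample lower bound for every continuous distribution of effective rank above $3$, and show that $3$ cannot be lowered below $\pi^2/4$. The main tool is a lower bound of Alon–Boppana type for averages of i.i.d. positive semidefinite matrices.

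## 1. Introduction

Rank correlation matrices replace Pearson's sample correlation matrix when the data are heavy-tailed or are observed through unknown monotone transformations. Their spectral norm error controls principal component analysis (PCA), and their error on small principal submatrices controls sparse PCA.

Consider $n$ independent observations of a random vector $X\in\mathbb R^d$ with continuous marginals. Let $T$ and $\widehat T$ be the population and sample Kendall's tau matrices, and let $r_e(T):=d/\|T\|_2$ be the effective rank. When $r_e(T)\log d/n\to0$, Han and Liu [10] proved that

$$\|\widehat T-T\|_2=O_P\Big(\|T\|_2\sqrt{\frac{r_e(T)\log d}{n}}\Big).\tag{1.1}$$

When $s\log(ed/s)/n\to0$ and their sign sub-Gaussian condition holds, they also obtained

$$\|\widehat T-T\|_{2,s}=O_P\Big(\|T\|_2\sqrt{\frac{s\log(ed/s)}{n}}\Big).\tag{1.2}$$

In the transelliptical family, they gave similar bounds for the entrywise transform $\widehat\Sigma=\sin(\frac\pi2\widehat T)$, which estimates the latent correlation matrix $\Sigma=\sin(\frac\pi2T)$.

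These rates are usually compared with minimax lower bounds. Such a comparison concerns a least favorable distribution, and does not say how much can be gained by assuming more about $X$. We address that question through lower bounds that hold at each distribution, together with an example that attains them.

First, for an arbitrary sequence of continuous distributions with $n\to\infty$ and $r_e(T)\to\infty$, we show that

$$\|\widehat T-T\|_2\ge\{1-o_P(1)\}\,\frac23\Big(2\sqrt{\frac dn}+\frac dn\Big).\tag{1.3}$$

The same holds for $\widehat\Sigma-\Sigma$ with $\pi/3$ in place of $2/3$. No relation between $d$ and $n$ is required.

Secondly, we show that (1.3) is attained however slowly the effective rank diverges. The example has a compound symmetric $T$ and satisfies the sign sub-Gaussian condition, yet its error does not grow with $\|T\|_2$. For $d\le n$ it improves on (1.1) by the factor $\sqrt{\|T\|_2\log d}$, and (1.3) rules out any larger gain.

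Thirdly, whenever $r_e(T)\ge3+\delta$ and $n\ge\log(ed)$, we show that

$$\mathbb E\|\widehat T-T\|_{2,s}\ge c_\delta\sqrt{\frac sn\log\frac{ed}{\max(s,\|T\|_2)}},\qquad 2\le s\le d.$$

In particular, for large $d$ the order in (1.2) cannot be improved at any single distribution with bounded $\|T\|_2$.

### 1.1. Discussion with related works

Wegkamp and Zhao [23] obtained (1.1) independently. Mitra and Zhang [16] proved the bound $C\|\Sigma\|_2(\sqrt{d/n}+d/n)$ for Gaussian copulas. We follow them in controlling the degenerate part of $\widehat T$ in Frobenius norm. Barber and Kolar [6] showed that the sign vector is sub-Gaussian in well-conditioned transelliptical models. All these results concern upper bounds.

The closest results to (1.3) assume independent coordinates and $d\asymp n$. In that setting, Bandeira, Lodhia and Rigollet [4] found the limiting spectrum of $\widehat T$, and Bao [5] found the law of its largest eigenvalue. The right side of (1.3) is their spectral edge, minus one. Li, Wang and Wang [15] obtained a limiting spectrum under dependence, assuming bounded $\|T\|_2$ and concentration of certain quadratic forms. We assume neither.

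For Gaussian sample covariance matrices, Koltchinskii and Lounici [13] showed that the effective rank determines the order of the relative error at every distribution. Our example shows that Kendall's tau has no such property over continuous distributions. For general sums of independent matrices, lower bounds up to a constant are known (Tropp [22]). Sharp constants are known under additional smallness conditions on the covariance structure of the entries [2, 3, 8].

Our sharp bound is in the spirit of the Alon–Boppana theorem [18] and its extension to irregular graphs by Hoory [12]. Mourtada [17] proved a bound of similar flavor for least squares, where Gaussian design is nearly the most favorable. The resolvent identities we use are classical, and the matrix relation they lead to is of the type found in Lehner [14]. The idea that spectral information can force concentration of quadratic forms appears, in another form, in Yaskov [24].

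Degeneracy of a single Kendall's tau was studied by Hoeffding [11] and Pinelis [19]. Nontransitive dice go back to Steinhaus and Trybuła [21].

### 1.2. Notation system

We write $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms, $\langle M,M'\rangle$ for the trace inner product, and $\preceq$ for the positive semidefinite order. The matrix $\operatorname{off}(M)$ is $M$ with its diagonal set to zero. The restricted spectral norm is

$$\|M\|_{2,s}:=\max_{|J|\le s}\|M_{J,J}\|_2 .$$

This is the quantity bounded in the proof of Theorem 4.11 of [10]. It is at most the supremum of $\|Mv\|_2$ over $s$-sparse unit vectors, so our lower bounds also hold for that norm. We set

$$\gamma:=d/n,\qquad \psi:=2\sqrt\gamma+\gamma .$$

Throughout, $n,d\ge2$. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. The relation $\sim$ means that the ratio tends to one.

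### 1.3. Paper organization

Section 2 introduces the estimators and their Hoeffding decomposition. Sections 3 and 4 state the results for the spectral and restricted spectral norms. Section 5 contains the proofs, and Section 6 describes what remains open. Standard estimates are collected in the Appendix.

## 2. Preliminaries and background overview

### 2.1. Kendall's tau matrix and its transform

We call $X$ continuous if its marginal distribution functions $F_1,\dots,F_d$ are continuous. Let $\widetilde X,x_1,\dots,x_n$ be independent copies of $X$. Put $S:=\operatorname{sign}(X-\widetilde X)$ and $S_{ii'}:=\operatorname{sign}(x_i-x_{i'})$. Then

$$T=[\tau_{jk}]:=\mathbb E SS^T,\qquad \widehat T=[\widehat\tau_{jk}]:=\binom n2^{-1}\sum_{i<i'}S_{ii'}S_{ii'}^T .$$

We define $\Sigma:=[\sin(\frac\pi2\tau_{jk})]$ and $\widehat\Sigma:=[\sin(\frac\pi2\widehat\tau_{jk})]$ for every continuous $X$.

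The vector $X$ is transelliptical if it becomes elliptical after strictly increasing marginal transformations. In that case $\Sigma$ is the latent generalized correlation matrix, and $\frac2\pi\|\Sigma\|_2\le\|T\|_2\le\|\Sigma\|_2$ [10, 23].

### 2.2. Hoeffding decomposition

Let $H(x):=\mathbb E\operatorname{sign}(x-X)\operatorname{sign}(x-X)^T$, and write $H:=H(X)$ and $H_i:=H(x_i)$. We have

$$\widehat T-T=L+D,\qquad L:=\frac2n\sum_{i=1}^n(H_i-T),$$

where $D$ is a completely degenerate $U$-statistic of order two. The following lemma is proved in the Appendix.

**Lemma 2.1.** *Let $X$ be continuous.*

(i) *The matrix $H$ is positive semidefinite with unit diagonal, $\mathbb EH=T$, and $\mathbb E\|H\|_2\ge d/3$.*

(ii) *For $q\ge2$, we have $\|D_{jk}\|_{L^q}\le Cq/n$ and $\|\widehat\tau_{jk}-\tau_{jk}\|_{L^q}\le C\sqrt{q/n}$.*

(iii) *Every seminorm $\nu$ satisfies $\mathbb E\nu(L)\le5\,\mathbb E\nu(\widehat T-T)$.*

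## 3. Best possible rate under spectral norm

In the asymptotic statements below, both $d$ and the distribution may change with $n$.

**Theorem 3.1.** *Let $X$ be continuous, and suppose that $n\to\infty$ and $r_e(T)\to\infty$. For every $\epsilon>0$, with probability tending to one,*

$$\|\widehat T-T\|_2\ge(1-\epsilon)\frac23\psi\qquad\text{and}\qquad\|\widehat\Sigma-\Sigma\|_2\ge(1-\epsilon)\frac\pi3\psi .$$

Theorem 3.1 follows from a general result on random matrices.

**Theorem 3.2.** *Fix $0<\beta'<\beta\le1$. Let $H_1,\dots,H_n$ be independent copies of a real positive semidefinite $d\times d$ random matrix $H$ such that, as $n\to\infty$,*

$$\operatorname{Tr}H\le d\ \text{ a.s.},\qquad \mathbb E\|H\|_2\ge\beta d,\qquad\|\mathbb EH\|_2=o(d).$$

*Let $Y$ be any symmetric random matrix with*

$$\Big\|Y-\frac1n\sum_{i=1}^n(H_i-\mathbb EH)\Big\|_F=o_P(d/\sqrt n).$$

*Then $\mathbb P(\|Y\|_2\le\beta'\psi)\to0$.*

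For example, suppose that $\|u\|_2^2\le Cd$, $\mathbb E\|u\|_2^2=d$ and $\|\mathbb Euu^T\|_2=o(d)$. Taking $H=uu^T/C$ shows that the sample second moment matrix of $u$ has error at least $\{1-o_P(1)\}\psi$. The Bai–Yin value is thus a lower bound without isotropy or independence of the coordinates.

We next construct distributions that attain Theorem 3.1.

**Definition 3.3 (Dice distribution).** For an integer $m\ge1$, let $\theta$ be the unique root in $(0,1/3)$ of

$$\theta^3+\theta^2=m(1-3\theta).\tag{3.1}$$

Die $w\in\{1,2,3\}$ has the faces $I_{w,k}:=[3k+w-1,\,3k+w]$, $k=0,\dots,m$. The faces $I_{1,0}$ and $I_{3,m}$ have weight $\theta$, and all others have weight $1$. A roll picks a face with probability proportional to its weight, and then a uniform point of that face.

Let $W$ take the values $1,2,3$ with probabilities determined by

$$p_1=p_3,\qquad\frac{p_2}{p_1}=\frac{2\theta(m+1)}{(1-\theta)(m+\theta)}.\tag{3.2}$$

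We say that $X$ has law $\mathcal D_d(m)$ if, given $W$, its coordinates are $d$ independent rolls of die $W$.

Die 2 beats die 1, die 3 beats die 2, and die 1 beats die 3. The equations (3.1) and (3.2) are chosen to cancel the first order fluctuation that the leading eigenvector of $T$ would otherwise produce.

**Proposition 3.4.** *Under $\mathcal D_d(m)$,*

$$T=(1-\tau_m)I+\tau_m\mathbf 1\mathbf 1^T,\qquad\tau_m:=\frac{2p_1\theta^2}{(m+\theta)^2}\sim\frac2{27m^2}\quad(m\to\infty).$$

*Moreover, $\mathbb E\exp(tv^TS)\le\exp(C\|T\|_2t^2)$ for all real $t$ and unit vectors $v$. By Proposition 4.6 of [10], the sign sub-Gaussian condition holds.*

**Theorem 3.5.** *Under $\mathcal D_d(m)$, for all $m,n,d$,*

$$\mathbb E\|\widehat T-T\|_2+\mathbb E\|\widehat\Sigma-\Sigma\|_2\le C\psi .$$

*If $m,n,d\to\infty$ at arbitrary relative speeds, then $\mathbb E\|\widehat T-T\|_2\sim\frac23\psi$ and $\mathbb E\|\widehat\Sigma-\Sigma\|_2\sim\frac\pi3\psi$.*

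Together, Theorems 3.1 and 3.5 identify the smallest risk that is compatible with a given effective rank. To first order, it does not depend on that rank.

**Corollary 3.6.** *Let $\mathcal P_{d,r}$ be the set of continuous distributions on $\mathbb R^d$ with $r/2\le r_e(T)\le r$. If $n,r\to\infty$ and $d\ge r$, then*

$$\inf_{\mathcal P_{d,r}}\mathbb E\|\widehat T-T\|_2\sim\frac23\Big(2\sqrt{\frac dn}+\frac dn\Big),\qquad\inf_{\mathcal P_{d,r}}\mathbb E\|\widehat\Sigma-\Sigma\|_2\sim\frac\pi3\Big(2\sqrt{\frac dn}+\frac dn\Big).$$

The gain cannot be read from $T$ alone, as the next proposition shows.

**Proposition 3.7.** *Let $X$ be Gaussian with the same Kendall's tau matrix as $\mathcal D_d(m)$. Then $\mathbb E\|\widehat T-T\|_2\ge c\,d\sqrt{\tau_m/n}$. When $d\tau_m\ge1$, this lower bound has order $\|T\|_2\sqrt{r_e(T)/n}$.*

For instance, take $m=1$, so that $\tau_1\approx0.032$, and let $d\ge n$. The relative error $\mathbb E\|\widehat T-T\|_2/\|T\|_2$ is at least $c/\sqrt n$ for the Gaussian vector and at most $C/n$ for the dice.

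## 4. Best possible rate under restricted spectral norm

The next lower bound is nonasymptotic and allows a bounded effective rank. The case $s=d$ is the spectral norm.

**Theorem 4.1.** *For every $\delta>0$ there is $c_\delta>0$ with the following property. Let $X$ be continuous with $r_e(T)\ge3+\delta$, let $2\le s\le d$, and put $\ell:=\log\{ed/\max(s,\|T\|_2)\}$. If $n\ge\ell$, then*

$$\min\big\{\mathbb E\|\widehat T-T\|_{2,s},\ \mathbb E\|\widehat\Sigma-\Sigma\|_{2,s}\big\}\ge c_\delta\sqrt{\frac{s\ell}n}.$$

At the dice distribution, the factor $\|T\|_2$ in (1.2) again disappears.

**Theorem 4.2.** *Under $\mathcal D_d(m)$, for all $m,n,d$ and $2\le s\le d$,*

$$\mathbb E\|\widehat T-T\|_{2,s}+\mathbb E\|\widehat\Sigma-\Sigma\|_{2,s}\le C\Big(\sqrt{\frac{s\log(ed/s)}n}+\frac{s\log(ed/s)}n\Big).$$

Suppose that $s\log(ed/s)\le n$. The two bounds then have the same order if $\|T\|_2\le s$, or if $\|T\|_2\le d^{1-\epsilon}$ for a fixed $\epsilon>0$.

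Some restriction on the effective rank is necessary, even for elliptical distributions.

**Proposition 4.3.** *Let $\Theta$ be uniform on $[0,2\pi)$ and let $X_j=\cos(\Theta-\pi j/d)$. Then*

$$\mathbb E\|\widehat T-T\|_2\le Cd/n\qquad\text{and}\qquad r_e(T)=d^2\sin^2\frac\pi{2d}\to\frac{\pi^2}4\quad(d\to\infty).$$

*Hence the number $3$ in Theorem 4.1 cannot be replaced by any number below $\pi^2/4\approx2.47$.*

## 5. Technical proofs

We use the Efron–Stein, bounded differences, Hoeffding, Bernstein and Kahane–Khintchine inequalities in their standard forms [7].

### 5.1. Proof of Theorem 3.1

By Lemma 2.1(i), the matrix $H$ satisfies the conditions of Theorem 3.2 with $\beta=1/3$. Lemma 2.1(ii) gives $\mathbb E\|D\|_F^2\le Cd^2/n^2$. We may therefore take $Y=(\widehat T-T)/2$, which proves the first claim.

Write $e_{jk}:=\widehat\tau_{jk}-\tau_{jk}$. Taylor's formula gives

$$\big|\widehat\Sigma_{jk}-\Sigma_{jk}-\tfrac\pi2e_{jk}\big|\le C(|\tau_{jk}e_{jk}|+e_{jk}^2).$$

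Since $\|T\|_F^2\le d\|T\|_2=o(d^2)$, it follows that

$$\mathbb E\big\|\widehat\Sigma-\Sigma-\tfrac\pi2(\widehat T-T)\big\|_F^2\le C\Big(\frac{\|T\|_F^2}n+\frac{d^2}{n^2}\Big)=o(d^2/n).$$

Taking $Y=(\widehat\Sigma-\Sigma)/\pi$ proves the second claim. ∎

### 5.2. Proof of Theorem 3.2

We argue by contradiction. A small norm will force the concentration that is usually assumed in deriving a self-consistent equation for the resolvent. That equation will then turn out to be incompatible with a small norm.

Write $T:=\mathbb EH$ and $E:=n^{-1}\sum_i(H_i-T)$. Since $\beta\le\operatorname{Tr}(T)/d\le\|T\|_2=o(d)$, we have $d\to\infty$. Suppose that $\mathbb P(\|Y\|_2\le\beta'\psi)$ stays bounded away from zero along a subsequence. We may assume that $\gamma$ has a limit in $[0,\infty]$ along it.

**Step 1: Reduction to a Frobenius distance.** Let $\Delta$ be the Frobenius distance from $E$ to the set of symmetric matrices with spectral norm at most $\beta'\psi$. This is a convex, 1-Lipschitz function of $E$. Let $B$ be a subgradient at $E$, so that $\|B\|_F\le1$. Let $H_i'$ be independent copies of the $H_i$. The Efron–Stein inequality gives

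$$\operatorname{Var}\Delta\le\frac1{n^2}\mathbb E\sum_i\langle B,H_i-H_i'\rangle^2\le\frac4{n^2}\mathbb E\big\|[\langle H_i,H_l\rangle]_{i,l}\big\|_F .$$

Here $0\le\langle H_i,H_l\rangle\le d^2$, and $\mathbb E\langle H_1,H_2\rangle\le d\|T\|_2$. Therefore

$$\operatorname{Var}\Delta\le4n^{-2}\big(nd^4+n^2d^3\|T\|_2\big)^{1/2}=o(d^2/n).$$

On the event $\|Y\|_2\le\beta'\psi$, we have $\Delta\le\|Y-E\|_F=o_P(d/\sqrt n)$. Chebyshev's inequality now forces

$$\mathbb E\Delta^2=o(d^2/n).\tag{5.1}$$

We derive a contradiction from (5.1).

**Step 2: Truncation of $T$.** Let $\Pi_K$ be the spectral projection of $T$ onto the eigenvalues above $K(1+\gamma)$. Its rank is at most $d/\{K(1+\gamma)\}$, and $\psi^2\le5\gamma(1+\gamma)$. By (5.1),

$$\mathbb E\|\Pi_KE\Pi_K\|_F\le\psi\sqrt{\operatorname{rank}\Pi_K}+\mathbb E\Delta\le\big(\sqrt{5/K}+o(1)\big)d/\sqrt n .$$

For i.i.d. centered vectors $\xi_i$ in a Euclidean space, symmetrization and the Kahane–Khintchine inequality give

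$$\mathbb E\Big\|\sum_{i=1}^n\xi_i\Big\|\ge c\,\mathbb E\Big(\sum_{i=1}^n\|\xi_i\|^2\Big)^{1/2}\ge c\sqrt n\,\mathbb E\|\xi_1\|.\tag{5.2}$$

Since $\|T\|_2=o(d)$, the last two displays imply $\mathbb E\|\Pi_KH\Pi_K\|_2\le(CK^{-1/2}+o(1))d$.

Put $\Pi_K^\perp:=I-\Pi_K$. From $H=H^{1/2}(\Pi_K+\Pi_K^\perp)H^{1/2}$ we get

$$\|H\|_2\le\|\Pi_KH\Pi_K\|_2+\|\Pi_K^\perp H\Pi_K^\perp\|_2 .$$

Fix a large $K$ and replace $H$ by $\Pi_K^\perp H\Pi_K^\perp$. This does not increase $\Delta$. The hypotheses on $H$ persist with a smaller $\beta$ that still exceeds $\beta'$. We may thus assume that $\|T\|_2\le K(1+\gamma)$.

**Step 3: The case $\gamma\to\infty$.** Let $p_i$ be a leading unit eigenvector of $H_i$, and fix $0<\epsilon<\beta-\beta'$. Define

$$V_i:=p_ip_i^T\,\mathbb 1\{\|H_i\|_2\ge\epsilon d\}\preceq H_i/(\epsilon d),\qquad V:=\sum_iV_i .$$

Then $\operatorname{Tr}V\le n$ and $\mathbb E\|V\|_F^2\le n+n^2\|T\|_2/(\epsilon d)=O(n)$. By independence and (5.1),

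$$(\beta-\epsilon)d-\|T\|_2\le\mathbb E\langle V_1,H_1-T\rangle=\mathbb E\langle V,E\rangle\le n\beta'\psi+\mathbb E(\|V\|_F\Delta)=(\beta'+o(1))d .$$

This is a contradiction.

**Step 4: Normalization for bounded $\gamma$.** From now on, $a:=\sqrt\gamma\to a_0<\infty$. Put $A_i:=H_i/\sqrt{nd}$ and $Z:=\sum_i(A_i-\mathbb EA_i)=E/a$. After enlarging $K$,

$$\operatorname{Tr}A_1\le a,\qquad\mathbb EA_1\preceq\frac{Ka}dI,\qquad\mathbb E\|A_1\|_2\ge\beta a,\qquad na^2=d.\tag{5.3}$$

Fix numbers $z_0$ and $z$ with

$$\max\{\beta'(2+a_0),\ \beta(1+a_0)\}<z_0<z<\beta(2+a_0).\tag{5.4}$$

In the rest of this proof, constants may depend on these fixed quantities.

Let $\Pi$ be the spectral projection of $Z$ onto $\{t:|t|>z_0\}$. In terms of the eigenvalues of $Z$,

$$\Delta^2=a^2\sum_k\{|\lambda_k(Z)|-\beta'(2+a)\}_+^2 .$$

Hence (5.1) implies the first two relations in

$$\mathbb E\operatorname{Tr}\Pi=o(d),\qquad\mathbb E\operatorname{Tr}(|Z|\Pi)=o(d),\qquad\mathbb E\operatorname{Tr}(A_1\Pi)=o(a).\tag{5.5}$$

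The third follows from (5.3) and exchangeability, because $\mathbb E\operatorname{Tr}(A_1\Pi)=\mathbb E\operatorname{Tr}\{(Z/n+\mathbb EA_1)\Pi\}$.

**Step 5: Two summands have small overlap.** We claim that, uniformly over deterministic complex matrices $U$ with $\|U\|_2\le1$,

$$\mathbb E\|A_1^{1/2}UA_2^{1/2}\|_F^4=o(a^2/n).\tag{5.6}$$

Take any sequence of such matrices, and let $A_0$ be a further independent copy of $A_1$. Put $\rho:=U^*A_0U/a$. Then $\rho\succeq0$, $\operatorname{Tr}\rho\le1$ and $\mathbb E\rho\preceq(K/d)I$.

Given $A_0$, the variables $y_i:=\operatorname{Tr}(\rho A_i)\in[0,a]$ are i.i.d., and

$$\mu:=\mathbb E(y_1\mid A_0)\le Ka/d,\qquad v:=n\,\mathbb E(y_1^2\mid A_0)\le K .$$

The claim is equivalent to $\mathbb Ev\to0$. Let $R:=\operatorname{Tr}(\rho Z)=\sum_i(y_i-\mu)$. Since $\rho$ is independent of $Z$, (5.5) gives

$$\mathbb E(R-z_0)_+\le(K/d)\,\mathbb E\operatorname{Tr}(|Z|\Pi)\to0 .$$

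Fix $t>0$. For $x\ge0$, we have $x^2/2\le e^x-1-x\le x^2e^x/2$. Also $n\mu^2\le K^2/d\to0$. It follows that, uniformly in $A_0$,

$$\mathbb E(e^{tR}\mid A_0)\ge e^{-nt\mu}\Big(1+t\mu+\frac{t^2v}{2n}\Big)^n=e^{t^2v/2+o(1)},\qquad\mathbb Ee^{2tR}\le\exp(2Kt^2e^{2ta}).$$

Because $\mathbb P(R>z_0+1)\to0$, the second bound and the Cauchy–Schwarz inequality give $\limsup\mathbb Ee^{tR}\le e^{t(z_0+1)}$. The first bound and Jensen's inequality then give $\limsup\mathbb Ev\le2(z_0+1)/t$. Letting $t\to\infty$ proves (5.6).

**Step 6: Self-consistent equations.** Let $f(t):=1/(z-t)$ for $|t|\le z_0$, and $f(t):=1/z$ otherwise. Set $F:=f(Z)$ and $M:=\mathbb EF$. Both have their eigenvalues in $[1/(z+z_0),\,1/(z-z_0)]$. Define

$$P:=A_1^{1/2}FA_1^{1/2},\qquad Q_U:=A_1^{1/2}MUA_1^{1/2},\qquad Q:=Q_I .$$

We prove that, uniformly over deterministic $U$ with $\|U\|_2\le1$,

$$\mathbb E\|P-Q-QP\|_F=o(a),\tag{5.7}$$

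$$\operatorname{Tr}\{(zM-I)U\}=n\,\mathbb E\operatorname{Tr}(PQ_U)+o(d).\tag{5.8}$$

Fix $\eta\in(0,1)$ and put $\zeta:=z+\mathrm i\eta$. Below, $C$ does not depend on $\eta$, while the $o(\cdot)$ terms are for fixed $\eta$. The resolvents

$$G:=(\zeta I-Z)^{-1},\quad G_1:=(\zeta I-Z+A_1)^{-1},\quad G_{12}:=(\zeta I-Z+A_1+A_2)^{-1}$$

have norm at most $1/\eta$. The matrix $G_1$ is independent of $A_1$, and $G_{12}$ is independent of $(A_1,A_2)$. Moreover,

$$G-G_1=GA_1G_1=G_1A_1G .$$

Let $P':=A_1^{1/2}GA_1^{1/2}$ and $Q_U':=A_1^{1/2}G_1UA_1^{1/2}$. We first show that

$$\big(\mathbb E\|P'-P\|_F^2\big)^{1/2}+\big(\mathbb E\|Q_U'-Q_U\|_F^2\big)^{1/2}\le(C\eta+o(1))a.\tag{5.9}$$

The matrix $G-F$ is a function of $Z$ and satisfies $|G-F|\preceq C\eta I+(C/\eta)\Pi$. Thus

$$\|P'-P\|_F\le C\eta a+(C/\eta)\operatorname{Tr}(A_1\Pi).$$

Together with (5.5) and $\operatorname{Tr}(A_1\Pi)\le a$, this bounds the first term in (5.9). The same estimate on $G-F$, and $\|G-G_1\|_F\le a/\eta^2$, also give

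$$\|\mathbb EG-M\|_F+\|\mathbb EG_1-M\|_F\le(C\eta+o(1))\sqrt d.\tag{5.10}$$

For deterministic $B$, (5.3) yields $\mathbb E\|A_1^{1/2}BA_1^{1/2}\|_F^2\le Ka^2\|B\|_F^2/d$. So in the second term of (5.9) we may replace $M$ by $\mathbb EG_1$. Next,

$$G_1-G_{12}=G_{12}A_2^{1/2}\big(I+A_2^{1/2}G_1A_2^{1/2}\big)A_2^{1/2}G_{12}.$$

Applying the Efron–Stein inequality to each entry, conditionally on $A_1$, we obtain

$$\mathbb E\|A_1^{1/2}(G_1-\mathbb EG_1)UA_1^{1/2}\|_F^2\le n\Big(1+\frac a\eta\Big)^2\mathbb E\Big(\|A_1^{1/2}G_{12}A_2^{1/2}\|_F^2\,\|A_2^{1/2}G_{12}UA_1^{1/2}\|_F^2\Big).$$

Conditionally on $G_{12}$, the Cauchy–Schwarz inequality and (5.6) show that the right side is $o(a^2)$. This proves (5.9).

The resolvent identity gives $P'=Q_I'+Q_I'P'$. Since $\mathbb E\{(A_1-\mathbb EA_1)G_1\}=0$, it also gives

$$\begin{aligned}\operatorname{Tr}\{(\zeta\,\mathbb EG-I)U\}=\mathbb E\operatorname{Tr}(ZGU)&=n\,\mathbb E\operatorname{Tr}\{(A_1-\mathbb EA_1)GA_1G_1U\}\\&=n\,\mathbb E\operatorname{Tr}(P'Q_U')+O(\eta^{-2}).\end{aligned}$$

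Now use (5.9), (5.10) and $\|P\|_F+\|Q_U\|_F\le Ca$. We obtain (5.7) and (5.8) with errors at most $(C\eta+o(1))a$ and $(C\eta+o(1))d$. Neither statement involves $\eta$, so letting $\eta\to0$ proves both.

**Step 7: The contradiction.** Let $\lambda:=\|A_1\|_2$, with unit eigenvector $p$. Put

$$b:=p^TM^{-1}p\in[z-z_0,\,z+z_0],\qquad\varepsilon:=\|P-Q-QP\|_F .$$

By the Cauchy–Schwarz inequality, $M\succeq pp^T/b$, and hence $Q\succeq(\lambda/b)pp^T$. Since $P\succeq0$ and $(I-Q)(I+P)=I+(P-Q-QP)$, we have

$$cI\preceq(I+P)^{-1}\preceq I-Q+\varepsilon I\preceq I-\frac\lambda bpp^T+\varepsilon I.\tag{5.11}$$

By (5.7), there is therefore $c_1>0$ with $\mathbb P(b-\lambda\ge c_1)\to1$. Fix $\kappa>0$ and define the event

$$\mathcal G:=\{b-\lambda\ge c_1,\ \lambda\ge\kappa a\},$$

which depends only on $A_1$. Inverting (5.11) on $\mathcal G$, and using $P\succeq0$ elsewhere, we get

$$P\succeq\mathbb 1_{\mathcal G}\frac\lambda{b-\lambda}pp^T-C\varepsilon I .$$

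Let $V\succeq0$ be deterministic with $\|V\|_2=O(1/d)$, and apply (5.8) to a multiple of $M^{-1}V$. Since $n(a/d)\mathbb E\varepsilon\to0$, we obtain

$$\operatorname{Tr}\{(zI-M^{-1})V\}\ge n\,\mathbb E\Big(\mathbb 1_{\mathcal G}\frac{\lambda^2}{b-\lambda}\,p^TVp\Big)-o(1).\tag{5.12}$$

It remains to choose $V$. Let $\lambda_0:=\beta a$. By (5.4), $z-\lambda_0$ is eventually bounded away from zero. Set

$$\chi:=\frac1{\max\{z-\lambda,\ (z-\lambda_0)^2/z\}},\qquad V:=\mathbb E\{\mathbb 1_{\mathcal G}\,\chi^2(b-\lambda)\,pp^T\}.$$

This choice is admissible by (5.3), because $\mathbb 1_{\mathcal G}\,pp^T\preceq A_1/(\kappa a)$.

The left side of (5.12) equals $\mathbb E\{\mathbb 1_{\mathcal G}\chi^2(b-\lambda)(z-b)\}$. On $\mathcal G$ we have $(b-\lambda)(z-b)\le(z-\lambda)_+^2/4$, so this is at most $1/4$.

For the right side, let primes denote an independent copy, and put $h:=\mathbb 1_{\mathcal G}\chi\lambda$. Symmetrize in the two copies and apply the inequality of arithmetic and geometric means. The main term on the right of (5.12) is then at least

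$$n\,\mathbb E\{hh'(p^Tp')^2\}=n\|\mathbb E(h\,pp^T)\|_F^2\ge\frac nd(\mathbb Eh)^2=\Big(\frac{\mathbb Eh}a\Big)^2 .$$

Finally, we have

$$\chi\lambda\ge\frac{z\lambda-\lambda_0^2}{(z-\lambda_0)^2}.$$

When $\chi=1/(z-\lambda)$, this is the tangent inequality at $\lambda_0$ for the convex function $\lambda/(z-\lambda)$. In the other case it is immediate. Since $\mathbb E\lambda\ge\lambda_0$ and $\mathbb E(\lambda\mathbb 1_{\mathcal G^c})\le(\kappa+o(1))a$, it follows that

$$\frac12+o(1)\ge\frac{\mathbb Eh}a\ge\frac\beta{z-\beta a}-C\kappa-o(1).$$

Let $n\to\infty$ and then $\kappa\to0$. We obtain $z\ge\beta(2+a_0)$, contradicting (5.4). ∎

### 5.3. Proof of Proposition 3.4

Let $Y_1,Y_2,Y_3$ be rolls of the three dice, and put $N:=m+\theta$. Define

$$\phi_w(x):=\mathbb E\operatorname{sign}(x-Y_w),\qquad\alpha_{ww'}:=\mathbb E\phi_{w'}(Y_w)=-\alpha_{w'w},\qquad g_w(x):=\sum_{w'}p_{w'}\alpha_{ww'}\phi_{w'}(x).$$

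The key identity is

$$g_w(x)=\tau_m\quad\text{for every $w$ and every $x$ in a face of die $w$.}\tag{5.13}$$

To prove it, count the faces to the left of $x$:

$$\text{on }I_{1,k}:\quad\phi_2=\frac{2k}{m+1}-1,\quad\phi_3=\frac{2k}N-1;\qquad\qquad\text{on }I_{2,k}:\quad\phi_1=\frac{2(k+\theta)}N-1,\quad\phi_3=\frac{2k}N-1 .$$

Averaging over the faces gives

$$\alpha_{21}=\alpha_{32}=\frac\theta N,\qquad\alpha_{13}=\frac{m(m+1)}{N^2}-1=\frac{2\theta^2}{(1-\theta)N},$$

where the last equality is a rearrangement of (3.1). On the faces of die 2,

$$g_2=p_1(\theta/N)(\phi_1-\phi_3)=2p_1\theta^2/N^2=\tau_m .$$

Equation (3.2) says that $p_2\theta=p_1\alpha_{13}(m+1)$. Hence, on $I_{1,k}$,

$$g_1=-\frac{p_2\theta}N\Big(\frac{2k}{m+1}-1\Big)+p_1\alpha_{13}\Big(\frac{2k}N-1\Big)=p_1\alpha_{13}\frac{1-\theta}N=\tau_m .$$

The reflection $x\mapsto3m+3-x$ exchanges dice 1 and 3 and preserves die 2. This gives the case $w=3$ and proves (5.13).

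Averaging (5.13) over a roll of die $w$ gives $\sum_{w'}p_{w'}\alpha_{ww'}^2=\tau_m$. Let $\xi_j^w:=\phi_w(X_j)-\alpha_{Ww}$. Given $W$, the coordinates of $\xi^w$ are independent, centered and bounded by $2$. For $j\ne k$,

$$H_{jk}=\sum_wp_w\phi_w(X_j)\phi_w(X_k)=\sum_wp_w\xi_j^w\xi_k^w+g_W(X_j)+g_W(X_k)-\tau_m .$$

By (5.13), we conclude that $\tau_{jk}=\tau_m$ and

$$H-T=\sum_{w=1}^3p_w\operatorname{off}\big(\xi^w(\xi^w)^T\big).\tag{5.14}$$

As $m\to\infty$, (3.1) and (3.2) give $\theta\to1/3$ and $p_w\to1/3$. Thus $\tau_m\sim2/(27m^2)$.

On $[3k,3k+3]$, the distribution functions of all three dice lie between $(k-1)/(m+1)$ and $(k+1)/m$. Therefore

$$\sup_x|\phi_w(x)-\phi_{w'}(x)|\le6/m,\qquad|\alpha_{ww'}|\le6/m.\tag{5.15}$$

Given the dice $W,\widetilde W$ of $X,\widetilde X$, the coordinates of $S$ are independent with mean $\alpha_{W\widetilde W}$. This mean is itself a symmetric random variable. Two applications of Hoeffding's lemma give

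$$\mathbb E\exp(tv^TS)\le\exp(t^2/2+18dt^2/m^2).$$

Since $\|T\|_2=1+(d-1)\tau_m\ge c(1+d/m^2)$, the proof is complete. ∎

### 5.4. Proofs of Theorem 3.5 and Corollary 3.6

We compare the dice with independent coordinates. For $d\asymp n$, the next lemma is essentially known from [4, 5], and the splitting of the sign in its proof is taken from [4]. We need it for all ratios $d/n$.

**Lemma 5.1.** *Let $u_1,\dots,u_n$ be independent and uniform on $[-1,1]^d$, with Kendall's tau sample matrix $\widehat T^0$. If $n,d\to\infty$, then $\mathbb E\|\widehat T^0-I\|_2\le(1+o(1))\frac23\psi$.*

*Proof.* Put $N:=\binom n2$. For each $j$, define $a_j,b_j\in\mathbb R^N$ by

$$a_j:=N^{-1/2}(u_{ij}-u_{i'j})_{i<i'},\qquad a_j+b_j:=N^{-1/2}\big(\operatorname{sign}(u_{ij}-u_{i'j})\big)_{i<i'}.$$

Then $\widehat T^0-I=\operatorname{off}[a_j^Ta_k]+R$, where $R:=\operatorname{off}[a_j^Tb_k+b_j^Ta_k+b_j^Tb_k]$.

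The entry $R_{12}$ is a completely degenerate $U$-statistic with bounded kernel. As in Lemma 2.1(ii), $\mathbb ER_{12}^4\le C/n^4$. Now regard $R_{12}$ as a function of the first two data columns, and let $\mathcal K$ be the integral operator with this kernel. Direct calculation gives $\|\mathbb Ea_1a_1^T\|_2=n/(3N)$ and $\mathbb Eb_1b_1^T=I/(3N)$. Hence $\|\mathcal K\|_2\le Cn^{-3/2}$, and

$$\mathbb ER_{12}R_{23}R_{34}R_{41}=\operatorname{Tr}\mathcal K^4\le\|\mathcal K\|_2^2\,\mathbb ER_{12}^2\le C/n^5 .$$

The terms of $\operatorname{Tr}R^4$ with a repeated index contribute at most $Cd^3/n^4$ in expectation, by Hölder's inequality. So $\mathbb E\operatorname{Tr}R^4\le C\gamma^4(1/d+1/n)$, and $\mathbb E\|R\|_2=o(\psi)$.

Let $y_i:=\sqrt3\,u_i$, with average $\bar y$, and let $O:=\operatorname{off}(n^{-1}\sum_iy_iy_i^T)$. We have

$$\operatorname{off}[a_j^Ta_k]=\frac{2n}{3(n-1)}\big\{O-\bar y\bar y^T+\operatorname{diag}(\bar y_j^2)\big\}.$$

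The diagonal term has expected norm at most $C\log d/n=o(\psi)$.

The variables $y_{ij}$ are symmetric, and their even moments are at most those of a standard Gaussian. Since $\operatorname{Tr}O^{2k}$ is a polynomial with nonnegative coefficients, its expectation can only increase when $[y_{ij}]$ is replaced by a standard Gaussian matrix $\Gamma$. By Theorem II.13 of [9], with probability at least $1-2e^{-t^2/2}$,

$$\|\Gamma^T\Gamma/n-I\|_2\le2(\sqrt d+t)/\sqrt n+(\sqrt d+t)^2/n .$$

The same inequality for single columns controls the diagonal. Taking $k=\lceil\log^2d\rceil$, so that $k=o(d)$ and $d^{1/2k}\to1$, we get

$$\mathbb E\max(\|O\|_2,\psi)\le(\mathbb E\operatorname{Tr}O^{2k}+\psi^{2k})^{1/2k}\le(1+o(1))\psi .$$

The largest eigenvalue of $O-\bar y\bar y^T$ is at most $\|O\|_2$. Let $\omega$ be minus its smallest eigenvalue. Sample covariance matrices are positive semidefinite and $y_{ij}^2\le3$, so $\omega\le3$. Passing to subsequences, there are three cases.

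- If $\gamma\to0$, then $\omega\le\|O\|_2+\|\bar y\|_2^2$ and $\mathbb E\|\bar y\|_2^2=\gamma=o(\psi)$.
- If $\gamma\ge1$, then $\omega\le3\le\psi$.
- If $\gamma\to\gamma_0\in(0,1]$, the Bai–Yin theorem [1] gives $\lambda_{\min}(n^{-1}\sum_iy_iy_i^T)\ge(1-\sqrt{\gamma_0})^2-o_P(1)$. The diagonal entries of this matrix tend uniformly to $1$ in probability, and $\|\bar y\|_2^2\to\gamma_0$. Hence $\omega\le2\sqrt{\gamma_0}+o_P(1)$, and $\mathbb E(\omega-\psi)_+\to0$.

In each case, $\mathbb E\|O-\bar y\bar y^T\|_2\le(1+o(1))\psi$. ∎

*Proof of Theorem 3.5.* The first claim is the case $s=d$ of Theorem 4.2, which is proved in Section 5.7.

Let $W_i$ be the die used for $x_i$, and put $u_{ij}:=\phi_{W_i}(x_{ij})$. Given the dice, the $u_{ij}$ are independent and uniform on $[-1,1]$. Write $\widehat T^0-I=L^0+D^0$ for the Hoeffding decomposition of their Kendall's tau matrix, so that $L^0=\frac2n\sum_i\operatorname{off}(u_iu_i^T)$.

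By (5.15), $|\xi_{ij}^w-u_{ij}|\le12/m$. Use (5.14) and the identity $\xi\xi^T-uu^T=(\xi-u)\xi^T+u(\xi-u)^T$. Lemma A.1(i), applied conditionally on the dice, gives

$$\mathbb E\|L-L^0\|_2\le C\psi/m .$$

Again by (5.15), the signs of $x_{ij}-x_{i'j}$ and $u_{ij}-u_{i'j}$ agree unless $|u_{ij}-u_{i'j}|\le6/m$. So each entry of the kernel of $\widehat T-\widehat T^0$ has second moment at most $C/m$. Its degenerate part is an orthogonal projection of this kernel, and therefore

$$\mathbb E\|D-D^0\|_F^2\le C\gamma^2/m .$$

Lemma 5.1 now gives $\mathbb E\|\widehat T-T\|_2\le(1+o(1))\frac23\psi$.

All off-diagonal entries of $T$ are equal, so Taylor's formula yields

$$\widehat\Sigma-\Sigma=\frac\pi2\cos\Big(\frac{\pi\tau_m}2\Big)(\widehat T-T)+R',\qquad|R'_{jk}|\le C(\tau_m+|e_{jk}|)e_{jk}^2,\tag{5.16}$$

with $e_{jk}=\widehat\tau_{jk}-\tau_{jk}$. By Lemma 2.1(ii), $\mathbb E\|R'\|_F\le C\gamma(\tau_m+n^{-1/2})=o(\psi)$. This gives the upper bound for $\widehat\Sigma$.

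Finally,

$$1/r_e(T)=1/d+(1-1/d)\tau_m\to0,\tag{5.17}$$

so Theorem 3.1 supplies both matching lower bounds. ∎

*Proof of Corollary 3.6.* Theorem 3.1 applies to every sequence drawn from $\mathcal P_{d,r}$, which gives the lower bounds. For the upper bounds, define $\tau^*$ by $1/d+(1-1/d)\tau^*=3/(2r)$. Then $0<\tau^*\to0$, and we can choose $m\to\infty$ with $\tau_m\sim\tau^*$. By (5.17), $\mathcal D_d(m)$ eventually belongs to $\mathcal P_{d,r}$. Theorem 3.5 finishes the proof. ∎

### 5.5. Proof of Proposition 3.7

We may write $X_j=\sqrt\rho\,\eta_0+\sqrt{1-\rho}\,\eta_j$, where $\rho=\sin(\pi\tau_m/2)$ and the $\eta_j$ are independent standard Gaussians. Let $\Phi$ be their distribution function. For $k\ne1$,

$$g:=\mathbb E(H_{1k}\mid\eta_0,\eta_1)=\mathbb E\Big[\operatorname{sign}(X_1-\widetilde X_1)\Big\{2\Phi\Big(\frac{\sqrt\rho\,(\eta_0-\widetilde\eta_0)}{\sqrt{2-2\rho}}\Big)-1\Big\}\,\Big|\,\eta_0,\eta_1\Big].$$

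We have $\|L\|_2\ge\|L\mathbf 1\|_1/d$. Exchangeability, conditional Jensen's inequality and (5.2) give

$$\mathbb E\|L\|_2\ge\mathbb E\Big|\sum_{k\ne1}L_{1k}\Big|\ge c\,\frac{d-1}{\sqrt n}\,\mathbb E|g-\tau_m| .$$

For each $m$, the function $g$ is continuous and nonconstant. Indeed, when $\eta_0\ne0$, its limits as $\eta_1\to\pm\infty$ are nonzero and opposite. As $m\to\infty$, dominated convergence gives

$$(g-\tau_m)/\sqrt\rho\to\eta_0\{2\Phi(\eta_1)-1\}/\sqrt\pi\quad\text{in }L^1 .$$

Hence $\mathbb E|g-\tau_m|\ge c\sqrt{\tau_m}$ for all $m$. The result follows from Lemma 2.1(iii). ∎

### 5.6. Proof of Theorem 4.1

In this proof, constants may depend on $\delta$. Let $\delta_0:=\{1/3-1/(3+\delta)\}^2$. Lemma 2.1(i) gives

$$\sum_{j,k}\operatorname{Var}H_{jk}=\mathbb E\|H-T\|_F^2\ge(\mathbb E\|H\|_2-\|T\|_2)^2\ge\delta_0d^2 .$$

Each variance is at most $1$. So for some $j$, the set $J:=\{k:\operatorname{Var}H_{kj}\ge\delta_0/2\}$ has at least $\delta_0d/2$ elements. Note that $j\notin J$.

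Let $y_i:=(H_i-T)_{J,j}$, and let $\Gamma$ be its covariance matrix. Since $H\succeq0$ and $H_{jj}=1$, we have $(Hv)_j^2\le v^THv$ for all $v$. Thus $\Gamma\preceq T_{J,J}$, and

$$\frac1{|J|^2}\sum_{k,l\in J}|\Gamma_{kl}|\le\frac{\|\Gamma\|_F}{|J|}\le\sqrt{\frac{\|T\|_2}{|J|}}.\tag{5.18}$$

For $z\in\mathbb R^J$, define

$$\Psi(z):=(s-1)^{-1/2}\max_{J'\subset J,\ |J'|\le s-1}\|z_{J'}\|_2 .$$

Every matrix satisfies $\|M\|_{2,s}\ge\sqrt{s-1}\,\Psi(M_{J,j})$. Separating the $s-1$ largest coordinates of $z$ in absolute value from the rest gives

$$w^Tz\le(\|w\|_1+\sqrt s\,\|w\|_2)\Psi(z).\tag{5.19}$$

Put $Z:=n^{-1/2}\sum_iy_i$ and $t:=\sqrt\ell/2$. We test $Z$ against the random weights

$$w_k:=\frac1{|J|}\prod_{i=1}^n\Big(1+\frac{ty_{ik}}{\sqrt n}\Big),\qquad k\in J .$$

They are nonnegative because $n\ge\ell$. By independence,

$$\mathbb E\,w^TZ=\frac t{|J|}\operatorname{Tr}\Gamma\ge\frac{t\delta_0}2,\qquad|J|^2\,\mathbb Ew_kw_l=\Big(1+\frac{t^2\Gamma_{kl}}n\Big)^n\le1+e^{t^2}|\Gamma_{kl}| .$$

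Since $e^{t^2}=\{ed/\max(s,\|T\|_2)\}^{1/4}$, this and (5.18) give $\mathbb E\|w\|_1^2+s\,\mathbb E\|w\|_2^2\le C$. By (5.19) and the Cauchy–Schwarz inequality,

$$\|\Psi(Z)\|_{L^2}\ge c\sqrt\ell\ge c .$$

Changing one observation changes $\Psi(Z)$ by at most $2/\sqrt n$. The bounded differences inequality then gives $\|\Psi(Z)\|_{L^4}\le\|\Psi(Z)\|_{L^2}+C\le C\|\Psi(Z)\|_{L^2}$. By Hölder's inequality,

$$\mathbb E\Psi(Z)\ge\frac{\|\Psi(Z)\|_{L^2}^3}{\|\Psi(Z)\|_{L^4}^2}\ge c\sqrt\ell .$$

As $L_{J,j}=2Z/\sqrt n$, Lemma 2.1(iii) yields $\mathbb E\Psi\{(\widehat T-T)_{J,j}\}\ge c\sqrt{\ell/n}$. This proves the bound for $\widehat T$.

For $k\in J$, we have $1-\tau_{kj}^2\ge\operatorname{Var}H_{kj}\ge\delta_0/2$. For $x,\tau\in[-1,1]$,

$$\Big|\sin\frac{\pi x}2-\sin\frac{\pi\tau}2\Big|=2\Big|\cos\frac{\pi(x+\tau)}4\,\sin\frac{\pi(x-\tau)}4\Big|\ge\frac{1-|\tau|}2\,|x-\tau| .$$

Hence $\Psi\{(\widehat\Sigma-\Sigma)_{J,j}\}\ge c\,\Psi\{(\widehat T-T)_{J,j}\}$, which proves the bound for $\widehat\Sigma$. ∎

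### 5.7. Proof of Theorem 4.2

Condition on the dice. By (5.14) and Lemma A.1(i), $\mathbb E\|L\|_{2,s}$ satisfies the stated bound. By Lemma 2.1(ii), the entries of $D$, and those of $R'$ in (5.16), have $L^q$ norm at most $Cq/n$ for all $q\ge2$. Lemma A.1(ii) then gives

$$\mathbb E\|D\|_{2,s}+\mathbb E\|R'\|_{2,s}\le Cs\log(ed/s)/n .$$

Adding the bounds proves the theorem. ∎

### 5.8. Proof of Proposition 4.3

Let $\Omega:=(\Theta+\widetilde\Theta)/2$. The formula for a difference of cosines gives, almost surely,

$$S_jS_k=\operatorname{sign}\{\sin(\Omega-\pi j/d)\sin(\Omega-\pi k/d)\}.$$

This function of $\Omega$ has period $\pi$. Given $\Theta$, the variable $\Omega$ is uniform on an interval of length $\pi$. Hence $H=T$, with $\tau_{jk}=1-2|j-k|/d$. So $L=0$, and $\mathbb E\|\widehat T-T\|_2\le\mathbb E\|D\|_F\le Cd/n$.

The matrix $T$ is skew-circulant. Its eigenvalues are

$$\sum_{h=0}^{d-1}\Big(1-\frac{2h}d\Big)e^{\mathrm ih\omega}=\frac1{d\sin^2(\omega/2)},\qquad\omega=\frac{(2l+1)\pi}d,\quad l=0,\dots,d-1 .$$

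This gives the effective rank. For the last assertion, fix a large $d$, take $s=d$, and let $n\to\infty$. ∎

## 6. Discussions

At diverging effective rank, we have found the exact limit to which distributional assumptions can improve the spectral norm bounds of Han and Liu [10]. The lower bounds concern the estimators $\widehat T$ and $\widehat\Sigma$. Some restriction of this kind is unavoidable at a single distribution, where a constant estimator has no error.

Three questions are not settled here.

1. The critical effective rank in Theorem 4.1 lies in $[\pi^2/4,\,3]$, and we do not know its value.
2. The logarithms in Theorems 4.1 and 4.2 differ in order when $\log r_e(T)$ is much smaller than $\log(d/s)$.
3. Within the transelliptical family, Theorem 3.1 is attained by independent Gaussian coordinates. We do not claim that it is attained in that family when $\|T\|_2$ is large, and Proposition 3.7 suggests that it need not be.

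## Appendix

The arguments in this section are standard and are included for completeness.

*Proof of Lemma 2.1.* (i) Let $u(x):=\mathbb E\operatorname{sign}(x-X)=(2F_j(x_j)-1)_{j\le d}$. Then $H(x)-u(x)u(x)^T$ is a covariance matrix, so $\|H\|_2\ge\|u(X)\|_2^2$. Each coordinate of $u(X)$ is uniform on $[-1,1]$, which gives $\mathbb E\|H\|_2\ge d/3$. The other assertions are immediate.

(ii) For $q\ge2$, martingale differences satisfy $\|\sum_i\xi_i\|_{L^q}^2\le(q-1)\sum_i\|\xi_i\|_{L^q}^2$ (Rio [20]). One application gives $\|L_{jk}\|_{L^q}\le C\sqrt{q/n}$. Two applications, one for each index of a bounded degenerate kernel, give $\|D_{jk}\|_{L^q}\le Cq/n$. Since also $|D_{jk}|\le C$, the bound for $\widehat\tau_{jk}$ follows.

(iii) Conditioning $\widehat T-T$ on $\{x_i:i\in J\}$ retains exactly the terms of $L$ and $D$ whose indices lie in $J$. Averaging over all subsets $J$ of $\{1,\dots,n\}$ gives $L/2+D/4$. Jensen's inequality shows that $\mathbb E\nu(L/2+D/4)\le\mathbb E\nu(L+D)$. Now use $L=4(L/2+D/4)-(L+D)$. ∎

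**Lemma A.1.** *Let $\ell_0:=\log(ed/s)$.*

(i) *Let $(a_{ij},b_{ij})$, for $i\le n$ and $j\le d$, be independent pairs of centered variables bounded by $1$. Then*

$$\mathbb E\Big\|\frac1n\sum_i\operatorname{off}(a_ib_i^T)\Big\|_{2,s}\le C\Big(\sqrt{\frac{s\ell_0}n}+\frac{s\ell_0}n\Big).$$

(ii) *If $\|M_{jk}\|_{L^q}\le Bq$ for all $j,k$ and all $q\ge2$, then $\mathbb E\|M\|_{2,s}\le2eBs\ell_0$.*

*Proof.* (i) The matrices $\mathbb Ea_ib_i^T$ are diagonal, and deleting the diagonal at most doubles the norm. So it suffices to bound the centered average of the $a_ib_i^T$. For unit vectors $v,v'$, the product $(v^Ta_i)(b_i^Tv')$ has bounded subexponential norm. Apply Bernstein's inequality and a union bound over pairs from $1/4$-nets of the unit spheres of all $s$-dimensional coordinate subspaces. At most $\binom ds81^s\le e^{Cs\ell_0}$ pairs are needed. Integrating the tail proves the claim.

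(ii) Bounding each principal submatrix by its Frobenius norm and using Hölder's inequality gives

$$\|M\|_{2,s}\le s^{1-2/q}\Big(\sum_{j,k}|M_{jk}|^q\Big)^{1/q}.$$

The expectation is at most $s(d/s)^{2/q}Bq$. Take $q=2\ell_0$. ∎
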